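\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DR}{\mathrm{D\text{-}Regret}}
\newcommand{\dist}{\mathrm{dist}}
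\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{When Is the Dynamic Bellman Eluder Dimension Necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-stationary MDPs whose reward function is revealed after each episode, Feng et al.\ (2023) proved a dynamic regret bound that is additive in the reward variation $\Delta_R$. In exchange, the Bellman Eluder dimension $d$ of an individual episode is replaced by the dynamic Bellman Eluder dimension $D$ of all $K$ episodes together. We show that $D$ can be exponential in $d$, and ask whether it has to be paid. The answer turns on a distinction that barely affects the static guarantees: whether Bellman backups lie in the value class itself (completeness) or in an auxiliary class (generalized completeness). Under completeness $D$ is never needed, and with fixed transitions the dimension of the \emph{first episode} suffices, however much the rewards move. Under generalized completeness and fixed transitions, the minimax dynamic regret is
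\[
\sqrt{\min\{D,\ d(1+\Delta_R)\}\,K}+\Delta_R
\]
up to factors polynomial in the horizon, $\log K$ and the log-size of the classes. Thus $D$ is sometimes necessary, and the optimal rate without it is $\sqrt{\Delta_RK}$, below the familiar $\Delta_R^{1/3}K^{2/3}$. We attain this rate by exponential weights over chains of value functions. Both of our algorithms also handle drifting transitions.
\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL), the objective changes much faster than the dynamics. Prices and priorities move, and the agent is told how they have moved, while the system that it controls stays nearly the same. Experience gathered under old rewards should then remain useful under new ones.

\citet{feng23} made this precise under general function approximation. Their algorithm SW-OPEA relabels old transitions with the latest reward function. For fixed transitions and constant horizon, its dynamic regret over $K$ episodes is $\widetilde\Oc(\sqrt{D\ell K}+\Delta_R)$. Here $\ell$ is the log-size of the function classes, $\Delta_R$ is the total variation of the rewards, and $D$ is their dynamic Bellman Eluder (DBE) dimension, which pools the Bellman residuals of all episodes. One could instead assume only that every episode has Bellman Eluder (BE) dimension at most $d$ \citep{jin21}, and restart a static algorithm from time to time. This avoids $D$, but its regret grows as $\Delta_R^{1/3}K^{2/3}$. The two approaches leave a basic question unanswered:

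\begin{center}
\textit{If each episode has small BE dimension, how well can experience be reused across rewards,\\ and when does the DBE dimension have to be paid?}
\end{center}

There are three difficulties. (a) The eluder argument compares the current residual with past data inside one function class, and this class moves with the reward. (b) Starting that argument afresh whenever the reward moves charges the full estimation error each time, which leads back to $K^{2/3}$. (c) A lower bound must contain many independent problems, although the BE dimension of any one episode already involves the backups of all their value functions.

Our contributions are as follows; see also Table~\ref{tab}.

\smallskip\noindent{\bf Complexity metric:} We give a complete class with $d=\Oc(\log K)$, $D\ge K^{2/3}$ and $\Delta_R=\Oc(\sqrt K)$ on which SW-OPEA has regret $\Omega(K^{5/6})$ for every window size (Proposition~\ref{prop:sep}). So its dependence on $D$ is not an artifact of the analysis.

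\smallskip\noindent{\bf Algorithms:} Under completeness, one extra test in the confidence set replaces $D$ by $d$ and keeps $\Delta_R$ additive (Theorem~\ref{thm:anchor}). Under generalized completeness that test is invalid. There we obtain regret $\widetilde\Oc(\ell\sqrt{d(1+\Delta_R)K})$ by a different method (Theorem~\ref{thm:chain}). This bound holds even with the quadratic variation of the rewards in place of $\Delta_R$.

\smallskip\noindent{\bf Theory:} Lower bounds (Theorem~\ref{thm:lower}) show that the effective dimension is $d$ under completeness and $\min\{D,d(1+\Delta_R)\}$ under generalized completeness. The dependence on $\ell$ is also tight, except for a factor $\sqrt\ell$ under generalized completeness with horizon $H\ge3$.

\smallskip\noindent{\bf Analysis:} We write the current value function as a sum of increments over nested time scales. Small increments change often, but their backups can be estimated with little noise. We choose a learning rate for each scale so that the weights of the algorithm stay within a constant factor of those of an ideal learner that sees its own estimation errors.

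\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Completeness & Generalized completeness\\
\midrule
\citet{feng23} & $\sqrt{D\ell K}+\Delta_R$ & $\sqrt{D\ell K}+\Delta_R$\\
Our upper bound & $\sqrt{d\ell K}+\Delta_R$ & $\sqrt{\min\{D,\kappa d(1+\Delta_R)\}\ell K}+\Delta_R$\\
Our lower bound & $\sqrt{d\ell K}+\Delta_R$ & $\sqrt{\min\{D,d(1+\Delta_R)\}\ell K}+\Delta_R$\\
\bottomrule
\end{tabular}
\caption{Dynamic regret with fixed transitions, capped at $K$ and omitting factors of $H$ and $\log K$. Here $\kappa=1$ for $H=2$ and $\kappa=\ell$ for $H\ge3$. The lower bounds assume $\ell\gtrsim\log K$ and $d\gtrsim\ell\log K$.}\label{tab}
\end{table}

\subsection{Related Work}
\noindent{\bf Non-stationary MDPs:} The closest work is \citet{feng23}. Its journal version \citep{feng24} adds a restarted value iteration algorithm. \citet{wei21} give a black-box reduction with regret of order $\Delta^{1/3}K^{2/3}$ for unknown total variation $\Delta$. Like them and \citet{hu26}, we treat transition drift inside a window as misspecification, and we claim no novelty for that device. Dynamic regret with revealed rewards has been studied in tabular MDPs \citep{fei20} and linear mixture MDPs \citep{li24}. In those models the dimension does not depend on the reward, so our question does not arise.

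\smallskip\noindent{\bf RL with many rewards:} In tabular MDPs, solving many reward functions costs only a factor logarithmic in their number \citep{chen26}. For general classes, \citet{chen22} write an action-value function as a reward plus a member of a reward-independent class, and bound the cost of reward-free exploration by the BE dimension of the \emph{differences} of that class. Our first algorithm extracts a reward-independent class from completeness and does not use the dimension of its differences. Eluder dimensions around a fixed base function are studied by \citet{li22} and \citet{hanneke24}.

\smallskip\noindent{\bf Techniques:} Chaining of experts goes back to \citet{cbl99} and \citet{gg15}. Estimating the backup of a small increment with small noise is the idea of the reference-advantage decomposition \citep{zhang20}. Optimistic exponential weights and decoupling come from \citet{zhang22} and \citet{foster21}. For static MDPs, \citet{foster23} and \citet{liu25} control an inner regression error averaged under outer weights; we need a multi-scale counterpart. Our lower bound hides a good action behind nearly orthogonal vectors, in the spirit of \citet{lattimore20}.

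\section{Preliminaries}
\subsection{Non-stationary MDPs}
We use the model of \citet{feng23}. The state and action spaces are finite but arbitrarily large. There are $K\ge2$ episodes of $H$ steps, all starting at $x_1$. Before episode $k$, the environment chooses kernels $P^k_h$ and rewards $r^k_h\in[0,1]$, possibly depending on earlier episodes. The agent runs a policy $\pi^k$, observes the pairs $z^k_h=(x^k_h,a^k_h)$, and is then shown the whole function $r^k$. Let $Q^k$ be the optimal action-value function of episode $k$. Let $V^*_k$ and $V_k^\pi$ be the optimal value and the value of $\pi$ at $x_1$. Then
\[
\textstyle\DR(K)=\sum_{k=1}^K\big(V^*_k-V_k^{\pi^k}\big).
\]
The agent knows a number $L$ with $\norm{(P^k_h-P^{k-1}_h)(\cdot|z)}_1\le L$ for all $k,h,z$. The least such number is the average variation budget of \citet{feng23}. The variation and the quadratic variation of the rewards are
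\[
\Delta_R=\sum_{k=2}^K\sum_{h=1}^H\norm{r^k_h-r^{k-1}_h}_\infty,\qquad
W_k=\max_{1\le k_0<\dots<k_m\le k}\ \sum_{i=1}^m\Big(\frac1H\sum_{h=1}^H\norm{r_h^{k_i}-r_h^{k_{i-1}}}_\infty\Big)^2 .
\]
Each quantity in parentheses is at most $1$, so $W_K\le\Delta_R/H$.

\subsection{Function Approximation}
The agent has finite classes $\Fc=\prod_h\Fc_h\subseteq\Gc=\prod_h\Gc_h$, where members of $\Gc_h$ take values in $[0,H-h+1]$, and $\Fc_{H+1}=\{0\}$. For a function $g$ of state and action, put $V_g(x)=\max_ag(x,a)$. The Bellman operator is $\Tc^k_hf_{h+1}=r^k_h+P^k_hV_{f_{h+1}}$. For $f\in\Fc$, let $\pi_f$ be the greedy policy, $v(f)=V_{f_1}(x_1)$, and $\norm f=\max_h\norm{f_h}_\infty$.

\begin{assumption}[Realizability]\label{as:real}
$Q^k\in\Fc$ for every $k$.
\end{assumption}
\begin{assumption}[Generalized completeness]\label{as:gen}
$\Tc^k_h\Fc_{h+1}\subseteq\Gc_h$ for every $k$ and $h$.
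\end{assumption}
\begin{assumption}[Completeness]\label{as:comp}
Assumption~\ref{as:gen} holds with $\Gc=\Fc$.
\end{assumption}

We write $\iota=8+\log(K^2H|\Gc|)$. The notation $\widetilde\Oc$ hides only powers of $\log(KH)$. Telescoping along a trajectory of $\pi_f$ in episode $k$ gives the usual identity
\begin{equation}\label{eq:pld}
\textstyle v(f)-V_k^{\pi_f}=\Eb_{\pi_f,P^k}\sum_h(f_h-\Tc_h^kf_{h+1})(z_h).
\end{equation}

\section{Static and Dynamic Eluder Dimensions}
As in the main theorem of \citet{feng23}, dimensions are taken with respect to point masses.

\begin{definition}
Points $z_1,\dots,z_m$ are \emph{independent} for a class $\Phi$ if there are $\alpha\ge1/\sqrt K$ and \emph{witnesses} $\phi_1,\dots,\phi_m\in\Phi$ such that $\sum_{j<i}\phi_i(z_j)^2\le\alpha^2<\phi_i(z_i)^2$ for all $i$. The largest such $m$ is $\dim\Phi$. With $\Phi^k_h=\{f_h-\Tc^k_hf_{h+1}:f\in\Fc\}$, define
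\[
d_k=\max_h\dim\Phi^k_h,\qquad d=\max_kd_k,\qquad D=\max_h\dim\textstyle\bigcup_k\Phi^k_h .
\]
Thus $d_k$ is the BE dimension of episode $k$, and $D$ is the DBE dimension.
\end{definition}

In regret bounds, $d_1,d,D$ stand for positive integers that surely bound these quantities. Likewise $\Delta_R$ stands for a sure upper bound.

A subsequence of an independent sequence is independent. Hence $\dim$ is subadditive under unions, and $D\le Bd$ if only $B$ distinct MDPs occur. We will also use
\begin{equation}\label{eq:distinct}
|\phi_j(z_i)|\le\alpha<|\phi_i(z_i)|\qquad(i<j),
\end{equation}
which implies that the points are distinct and that the witnesses are distinct.

\citet{feng23} remark that $D$ may exceed $d$ substantially. The next proposition shows that the gap can be exponential and that SW-OPEA suffers from it. The proof is in Appendix~\ref{app:sep}.

\begin{proposition}\label{prop:sep}
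For all large $K$ there is an instance with $L=0$ satisfying Assumptions~\ref{as:real} and~\ref{as:comp}, in which $d$ and $\log|\Fc|$ are $\Oc(\log K)$, $\Delta_R=\Oc(\sqrt K)$ and $D\ge K^{2/3}$. On this instance SW-OPEA has dynamic regret $\Omega(K^{5/6})$ for every window size and every confidence parameter that is at least $1$.
\end{proposition}

\section{Algorithms}\label{sec:alg}
In this section and in the proofs of the upper bounds, \emph{all rewards and members of $\Gc$ are divided by $H$}. Values then lie in $[0,1]$, and the smallest eluder scale is $\theta=1/(H\sqrt K)$. Theorems are stated in the original units. Set
\[
w=(\iota/L^2)^{1/3},\qquad\zeta=(\iota L)^{1/3},\qquad\beta=72\iota .
\]
If $L>0$, then $Lw=\zeta$ and $w\zeta^2=\iota$. If $L=0$, then $w=\infty$ and $\zeta=0$.

\subsection{Forecasting Backups}
Fix a starting episode $s$, a step $h$, and $g,g'\in\Fc_{h+1}\cup\{0\}$. Let $\psi=V_g-V_{g'}$ and $\alpha=\norm\psi_\infty\le\norm{g-g'}_\infty$. Take as experts the functions $u-u'$, clipped to $[-\alpha,\alpha]$, where $u,u'\in(\Gc_h-r^s_h)\cup\{0\}$. Under Assumption~\ref{as:gen}, one of the experts is $P^s_h\psi$.

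For $t>s$, let $\hat y^t_h[g,g']$ be the weighted average of the experts at $z^t_h$. The weight of an expert $U$ is proportional to
\[
\textstyle\exp\big(-\frac1{8\alpha^2}\sum_{s<i<t}(U(z^i_h)-\psi(x^i_{h+1}))^2\big).
\]
If $\alpha=0$, the forecast is $0$. The error $\xi^t_h[g,g']=\hat y^t_h[g,g']-P^s_h\psi(z^t_h)$ is at most $2\alpha$ in absolute value.

\begin{lemma}\label{lem:forecast}
Under Assumption~\ref{as:gen}, there is an event $\Ec$ of probability at least $1-1/K$ on which, for all $s,h,g,g'$,
\[
\textstyle\sum_{s<t\le\min\{s+w,K\}}\xi^t_h[g,g']^2\le\beta\norm{g-g'}_\infty^2 .
\]
\end{lemma}

\subsection{Anchored Optimism}
Under completeness, removing the current reward from the true action-value function and adding an old reward gives a member of $\Fc$ again, up to transition drift. The agent can test every candidate for this property. The residuals of the candidates that pass are then close to the residual class of a single episode.

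\begin{algorithm}[h]
\caption{Anchored optimism}\label{alg:anchor}
\begin{algorithmic}[1]
\STATE Split the episodes into windows of length $\lfloor w\rfloor+1$ (one window if $L=0$).
\STATE In the first episode $s$ of a window, play any policy and start the forecasts at $s$.
\FOR{each later episode $k$ of the window}
\STATE Keep those $f\in\Fc$ that pass both of the following tests for every $h$:\\
\quad{\bf Fit:} $\sum_{s<t<k}\big((f_h-r_h^{k-1})(z^t_h)-\hat y^t_h[f_{h+1},0]\big)^2\le100\iota$;\\
\quad{\bf Anchor:} $\norm{f_h-r^{k-1}_h+r^s_h-g}_\infty\le\zeta$ for some $g\in\Fc_h$.
\STATE Play $\pi_{f^k}$, where $f^k$ maximizes $v(f)$ among them ($f^k\in\Fc$ is arbitrary if none passes).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Chained Exponential Weights}
Under generalized completeness the true function may fail the anchor test. Our second algorithm instead tracks its history at several resolutions. It takes $d$ and a bound $W\ge W_K$ as inputs. We assume $HL\le1$, since its guarantee is trivial otherwise. Put
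\[
\nu=(HL)^{2/3},\quad\omega_k=W_k+\nu k,\quad\Gamma=1+W+\nu K,\quad J=\lceil\log_4K\rceil,\quad n=J+1,
\]
\[
\eta_j=4\cdot2^{-j},\qquad\lambda=\frac1\iota\sqrt{\frac{dK}\Gamma},\qquad\gamma_j=\frac1{\lambda n^3H\beta\eta_j^2}\qquad(0\le j\le J).
\]

\noindent{\bf Blocks.} The \emph{level-$j$ blocks} partition $\{2,\dots,K\}$ according to the value of $\lfloor4^j\omega_{k-1}\rfloor$, which is known before episode $k$. There are at most $4^j\Gamma$ of them. Each level-$(j-1)$ block is a union of at most four level-$j$ blocks. Let $\sigma_j(k)$ be the episode just before the level-$j$ block containing $k$. In episode $k$ we use the forecasts started at $\sigma_0(k)$.

\smallskip\noindent{\bf Chains.} A \emph{chain} is a tuple $c=(f^0,\dots,f^J)\in\Fc^n$ with $\norm{f^j-f^{j-1}}\le\eta_j$ for all $j$, where $f^{-1}=0$. The entry $f^j$ is a guess for $Q^{\sigma_j(k)}$. Write $c_j=(f^0,\dots,f^j)$ and $c_{-1}=\varnothing$. After episode $k$, the estimated residual $\hat e^k(c)\in\mathbb R^H$ and the loss of $c$ are
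\begin{equation}\label{eq:loss}
\hat e^k_h(c)=(f^J_h-r^k_h)(z^k_h)-\sum_{j=0}^J\hat y^k_h[f^j_{h+1},f^{j-1}_{h+1}],\qquad
\Lc_k(c)=-v(f^J)+\lambda\norm{\hat e^k(c)}_2^2 .
\end{equation}

\noindent{\bf Weights.} Each prefix runs exponential weights over its admissible extensions $f$, restarts with each block, and passes a soft minimum of the losses to its parent:
\begin{align}
\rho_k(f\mid c_{j-1})&\propto\exp\Big(-\gamma_j\sum_{\sigma_j(k)<t<k}\Lc_t(c_{j-1},f)\Big),\label{eq:weights}\\
\Lc_k(c_{j-1})&=-\frac1{\gamma_j}\log\sum_f\rho_k(f\mid c_{j-1})\exp\big(-\gamma_j\Lc_k(c_{j-1},f)\big).\label{eq:mix}
\end{align}

\begin{algorithm}[h]
\caption{Chained exponential weights}\label{alg:chain}
\begin{algorithmic}[1]
\STATE Play any policy in episode $1$.
\FOR{$k=2,\dots,K$}
\STATE Form $\rho_k(c)=\prod_{j=0}^J\rho_k(f^j\mid c_{j-1})$ from \eqref{eq:weights}.
\STATE Let $p_k$ maximize $\Eb_{c\sim p}\,v(f^J)$ over distributions $p$ with $p\le3\rho_k$ pointwise.
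\STATE Draw a chain $c^k\sim p_k$ and play the greedy policy of its last entry.
\STATE Observe $r^k$ and compute the losses \eqref{eq:loss} and \eqref{eq:mix}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
\subsection{Main Results}
\begin{theorem}[Completeness]\label{thm:anchor}
Under Assumptions~\ref{as:real} and~\ref{as:comp}, Algorithm~\ref{alg:anchor} satisfies
\[
\Eb\,\DR(K)\le\Delta_R+\Oc\big(H^2\sqrt{d\iota K}+H^2\sqrt d\,(\iota L)^{1/3}K\big).
\]
If $L=0$, then $d$ can be replaced by $d_1$. With the anchor test removed, the bound holds under Assumptions~\ref{as:real} and~\ref{as:gen} with $D$ in place of $d$.
\end{theorem}

For comparison, the transition term in Corollary~5.3 of \citet{feng23} is $H^2\sqrt D(L\log|\Gc|)^{1/4}K$. On the instance of Proposition~\ref{prop:sep}, Algorithm~\ref{alg:anchor} has regret $\widetilde\Oc(\sqrt K)$.

\begin{theorem}[Generalized completeness]\label{thm:chain}
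Under Assumptions~\ref{as:real} and~\ref{as:gen}, Algorithm~\ref{alg:chain} satisfies
\[
\Eb\,\DR(K)=\widetilde\Oc\big(H^2\iota\sqrt{d(1+W)K}+H^{7/3}\iota\sqrt d\,L^{1/3}K\big).
\]
One may take $W=\Delta_R/H$. For $H=2$, a variant achieves the same bound with $\sqrt\iota$ in place of $\iota$.
\end{theorem}

So a constant amount of reward variation is compatible with $\sqrt K$ regret, whatever the value of $D$.

For the lower bounds, let $\mathfrak R_{\rm gen}$ be the supremum, over state and action spaces and classes with $\log|\Gc|\le\ell$, of the minimax expected dynamic regret. The environments allowed are those with $L=0$, $\Delta_R\le\Delta$, BE dimensions at most $d$ and DBE dimension at most $D$ that satisfy Assumptions~\ref{as:real} and~\ref{as:gen}. Define $\mathfrak R_{\rm comp}$ in the same way with Assumption~\ref{as:comp}.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that, whenever $K,H\ge2$, $\Delta\ge0$, $\ell\ge C_0\log K$ and $D\ge d\ge C_0\ell\log K$,
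\begin{align*}
\mathfrak R_{\rm comp}&\ge c_0\min\big\{K,\ \sqrt{d\ell K/\log K}+\Delta\big\},\\
\mathfrak R_{\rm gen}&\ge c_0\min\big\{K,\ \sqrt{\min\{D,d(1+\Delta)\}\,\ell K/\log K}+\Delta\big\}.
\end{align*}
\end{theorem}

Running the algorithm with the better guarantee now answers our question.

\begin{corollary}\label{cor}
Fix $H\ge2$. In the range of Theorem~\ref{thm:lower}, and up to powers of $\log K$,
\[
\mathfrak R_{\rm comp}\asymp\min\big\{K,\sqrt{d\ell K}+\Delta\big\}.
\]
If $H=2$, then in the same sense
\[
\mathfrak R_{\rm gen}\asymp\min\big\{K,\sqrt{\min\{D,d(1+\Delta)\}\,\ell K}+\Delta\big\}.
\]
For $H\ge3$ the last relation holds up to a further factor $\sqrt\ell$ in the upper bound.
\end{corollary}

For example, let $\Delta=\sqrt K$, let $d$ and $\ell$ be polylogarithmic, and leave $D$ unrestricted. The minimax rate is $K^{1/2}$ under completeness and $K^{3/4}$ under generalized completeness, while restarting gives $K^{5/6}$. On the other hand, when $\Delta\ge D/d$, the bound of \citet{feng23} for fixed transitions is optimal under the assumption that they make.

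\subsection{Proof Sketch of Theorem~\ref{thm:chain}}
The full proof is in Appendix~\ref{app:chain}. The true increment at level $j$ changes at most $4^j\Gamma$ times, and forecasting its backup costs $\Oc(4^{-j}\iota)$ each time. So every level contributes $\Oc(\iota\Gamma)$. The obstacle is that the algorithm may sample many false chains, each with forecast errors of its own.

{\bf Step I.} We introduce an ideal learner whose loss includes the unobservable forecast errors. The rates $\gamma_j$ are small enough that its weights are within a factor $3$ of $\rho_k$. Hence $p_k$ is at least as optimistic as the ideal learner and has at most $9$ times its squared error.

{\bf Step II.} The soft-minimum loss of the ideal learner exceeds the loss of the true chain by $\widetilde\Oc(\lambda H\iota^2\Gamma)$ in total.

{\bf Step III.} The rates grow like $4^j$, but chains with a common prefix $c_{j-1}$ differ by only $\Oc(2^{-j})$. The soft minimum therefore retains the average value and half of the average squared error.

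{\bf Step IV.} We pass from squared error to regret by a decoupling inequality \emph{within one episode}. This is the only use of the eluder dimension, which is why $d$ appears instead of $D$.

\section{Conclusion and Future Work}
The DBE dimension is unnecessary under completeness. Under generalized completeness, each unit of reward variation can add about $d$ to the effective dimension, until $D$ is reached. We have not closed the factor $\sqrt\ell$ for $H\ge3$ or optimized the dependence on $H$, and our lower bounds do not address transition drift. Our algorithms enumerate the function class and use bounds on the variation. It would be interesting to know whether regression oracles suffice for the $\sqrt{\Delta_RK}$ rate.

\begin{thebibliography}{99}\small
\bibitem[Cesa-Bianchi and Lugosi(1999)]{cbl99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 1999.
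\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chen et~al.(2022)]{chen22} J.~Chen, A.~Modi, A.~Krishnamurthy, N.~Jiang, and A.~Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. \emph{NeurIPS}, 2022.
\bibitem[Chen and Zhang(2026)]{chen26} Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem[Fei et~al.(2020)]{fei20} Y.~Fei, Z.~Yang, Z.~Wang, and Q.~Xie. Dynamic regret of policy optimization in non-stationary environments. \emph{NeurIPS}, 2020.
\bibitem[Feng et~al.(2023)]{feng23} S.~Feng, M.~Yin, R.~Huang, Y.-X. Wang, J.~Yang, and Y.~Liang. Non-stationary reinforcement learning under general function approximation. \emph{ICML}, 2023. arXiv:2306.00861.
\bibitem[Feng et~al.(2024)]{feng24} S.~Feng, M.~Yin, R.~Huang, Y.-X. Wang, J.~Yang, and Y.~Liang. Toward general function approximation in nonstationary reinforcement learning. \emph{IEEE Journal on Selected Areas in Information Theory}, 2024.
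\bibitem[Foster et~al.(2021)]{foster21} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2023)]{foster23} D.~J. Foster, N.~Golowich, J.~Qian, A.~Rakhlin, and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. \emph{NeurIPS}, 2023.
\bibitem[Gaillard and Gerchinovitz(2015)]{gg15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Hanneke(2024)]{hanneke24} S.~Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. \emph{COLT}, 2024.
\bibitem[Hu et~al.(2026)]{hu26} Z.~Hu, Y.~Yao, J.~Zhang, and Z.~Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
\bibitem[Jin et~al.(2021)]{jin21} C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021. arXiv:2102.00815.
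\bibitem[Lattimore et~al.(2020)]{lattimore20} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Li et~al.(2022)]{li22} G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem[Li et~al.(2024)]{li24} L.-F. Li, P.~Zhao, and Z.-H. Zhou. Near-optimal dynamic regret for adversarial linear mixture MDPs. arXiv:2411.03107, 2024.
\bibitem[Liu et~al.(2025)]{liu25} H.~Liu, C.-Y. Wei, and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
\bibitem[Wei and Luo(2021)]{wei21} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}, 2021.
\bibitem[Zhang(2022)]{zhang22} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
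\bibitem[Zhang et~al.(2020)]{zhang20} Z.~Zhang, Y.~Zhou, and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
This proof and the proof of Theorem~\ref{thm:lower} use the following codes.

\begin{lemma}\label{lem:code}
For integers $M\ge1$ and $m\ge6+32\log M$, there are $S_1,\dots,S_M\in\{\pm1\}^M$ with $S_b(b)=1$ and the following property. For every $Z\subseteq[M]$ of size $m$ and every $k\in[M]$, fewer than $m$ indices $b$ are such that $S_b$ and $S_k$ differ in at most $m/4$ coordinates of $Z$.
\end{lemma}
\begin{proof}
Choose the off-diagonal entries independently and uniformly. A violation yields $Z$, $k$ and $m-1$ indices other than $k$, for which there are at most $M^{2m}$ choices. Given $S_k$, these indices meet the condition independently. By Hoeffding's inequality, each does so with probability at most
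\[
\Pb\big(\mathrm{Bin}(m-1,\tfrac12)\le\tfrac m4\big)\le\exp\big(-\tfrac{(m-2)^2}{8(m-1)}\big)\le\exp(-m/16).
\]
Finally, $M^{2m}\exp(-m(m-1)/16)<1$.
\end{proof}

Let $H=1$, $B=\lceil K^{2/3}\rceil$ and $\epsilon=\sqrt{B/(8K)}$. Take the code with $M=B$ and $m=\lceil12+32\log B\rceil$. The actions are $0,1,\dots,B$. For $b\in[B]$ define
\[
r^{(b)}(0)=\tfrac12+2\epsilon,\qquad r^{(b)}(a)=\tfrac12+\epsilon S_b(a)\quad(a\in[B]),\qquad f^{(b)}(a)=r^{(b)}(a)+2\epsilon\one\{a=b\}.
\]
Let $\Fc=\Gc$ consist of all $r^{(b)}$ and $f^{(b)}$. Split time into $B$ periods of length at least $\lfloor K/B\rfloor$, with reward $r^{(b)}$ in period $b$. Both assumptions hold, and $\Delta_R\le2\epsilon B=\Oc(\sqrt K)$. Since $2\epsilon>1/\sqrt K$, the residuals $f^{(b)}-r^{(b)}$ give $D\ge B$.

In period $k$, the residuals vanish at action $0$. On $[B]$ they equal $\epsilon(S_b-S_k)$, possibly plus $2\epsilon\one\{a=b\}$. Their absolute value is at most $4\epsilon$ everywhere, and at least $2\epsilon$ where $S_b\ne S_k$. So for a witness with index $b$, the vectors $S_b$ and $S_k$ differ at no more than $3\le m/4$ earlier points. By Lemma~\ref{lem:code}, the witnesses after the first $m$ points use fewer than $m$ indices, and each index supplies at most two witnesses. Hence $d\le3m$.

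On this instance, SW-OPEA with confidence parameter $\beta'$ keeps, after episode $k$, those $f$ for which $\sum_t(f-r^k)(a^t)^2\le\beta'$, where the sum runs over its window. It then acts greedily for a kept function of largest value. At least $B/2$ actions $b\in[B]$ are played at most $2K/B$ times in total. For each of them, $f^{(b)}$ has loss at most $4\epsilon^2\cdot2K/B=1\le\beta'$ after every episode of period $b$. In the next episode the algorithm therefore selects a function of value $\frac12+3\epsilon$. Its greedy action lies in $[B]$ and loses at least $\epsilon$ against action $0$. The regret is at least $\epsilon(K/4-1)=\Omega(K^{5/6})$. \qed

\section{Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Fix $s,h,g,g'$ with $\alpha>0$, and write $\xi_t=\xi^t_h[g,g']$. The square loss on $[-\alpha,\alpha]$ is $1/(8\alpha^2)$-exp-concave. So the total loss of the forecasts exceeds that of any expert by at most $8\alpha^2$ times the logarithm of the number of experts \citep[Section~3.3]{cbl06}. That number is at most $4|\Gc|^2$.

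Write $\psi(x^t_{h+1})-P^s_h\psi(z^t_h)=\varepsilon_t+\mu_t$, where $\mu_t=(P^t_h-P^s_h)\psi(z^t_h)$. Comparing with the expert $P^s_h\psi$ gives
\[
\textstyle\sum\xi_t^2\le8\alpha^2\log(4|\Gc|^2)+2\sum\xi_t\varepsilon_t+2\sum\xi_t\mu_t .
\]
Given the history up to $z^t_h$, the variable $\xi_t$ is fixed, and $\varepsilon_t$ is centered with range at most $2\alpha$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta$,
\[
\textstyle\sum\xi_t\varepsilon_t\le\frac18\sum\xi_t^2+4\alpha^2\log(1/\delta).
\]
Also $2\xi_t\mu_t\le\xi_t^2/4+4\mu_t^2$, and $\sum\mu_t^2\le\alpha^2\iota$ because $|\mu_t|\le\alpha\zeta$. Therefore $\sum\xi_t^2\le16\alpha^2\log(4|\Gc|^2/\delta)+8\alpha^2\iota$. For $\delta=1/(4K^2H|\Gc|^2)$ this is at most $72\alpha^2\iota$. A union bound over the at most $4KH|\Gc|^2$ tuples $(s,h,g,g')$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:soft}
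Let $X$ take values in an interval of length $a$. Let $Y\ge0$ be such that $\sqrt Y$ takes values in an interval of length $\Lambda$. Then for $\gamma,\mu>0$,
\[
-\tfrac1\gamma\log\Eb\exp(-\gamma(X+\mu Y))\ge\Eb X-\gamma a^2/4+\mu(1-4\gamma\mu\Lambda^2)\,\Eb Y .
\]
\end{lemma}
\begin{proof}
Put $t=2\gamma\mu$ and $Z=Y-\inf Y$. Then $0\le Z\le2\Lambda\sqrt Y$, so
\[
\Eb\exp(-tZ)\le1-t\Eb Z+\tfrac{t^2}2\Eb Z^2\le\exp(-t\Eb Z+2t^2\Lambda^2\Eb Y).
\]
Hence $\log\Eb\exp(-tY)\le-t(1-2t\Lambda^2)\Eb Y$. Hoeffding's lemma gives $\log\Eb\exp(-2\gamma X)\le-2\gamma\Eb X+\gamma^2a^2/2$. By Cauchy--Schwarz, $\log\Eb\exp(-\gamma(X+\mu Y))$ is at most the average of these two bounds.
\end{proof}

The next lemma is a version of the decoupling inequalities of \citet{zhang22} and \citet{foster21}.

\begin{lemma}\label{lem:dec}
Let $\Phi$ be a class of functions bounded by $1$, with dimension at most $d$ when the smallest scale is $\theta\in(0,1)$. Let $(\phi,z)$ be a random pair with $\phi\in\Phi$, and let $(\phi',z')$ be an independent copy. With $m=\lceil\log_2(1/\theta)\rceil$, for every $\mu>0$,
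\[
\Eb|\phi(z)|\le\theta+\mu\,\Eb\phi(z')^2+2dm/\mu .
\]
\end{lemma}
\begin{proof}
For $\alpha\in\{\theta,2\theta,\dots,2^{m-1}\theta\}$, let $p_\alpha$ be the probability that $\alpha<|\phi(z)|\le2\alpha$. If $p_\alpha>0$, draw $2d$ independent pairs $(\phi_i,z_i)$ conditioned on this event, and put $M_\alpha=\Eb\phi_2(z_1)^2$. The indices $i$ with $\sum_{j<i}\phi_i(z_j)^2\le\alpha^2$ give an independent sequence, so at least $d$ indices violate this inequality. By Markov's inequality, $d\le\binom{2d}2M_\alpha/\alpha^2$, so $M_\alpha\ge\alpha^2/(2d)$. It follows that
\[
\textstyle\Eb\phi(z')^2\ge\sum_\alpha p_\alpha^2M_\alpha\ge\frac1{2d}\sum_\alpha\alpha^2p_\alpha^2 .
\]
Thus $\Eb|\phi(z)|\le\theta+2\sum_\alpha\alpha p_\alpha\le\theta+2\sqrt{2dm\,\Eb\phi(z')^2}$, and the AM--GM inequality gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:anchor}}
We use Lemma~41 of \citet{jin21} in the following form. Let $\Phi$ be as in Lemma~\ref{lem:dec}, and suppose that $\phi_i\in\Phi$ and $\sum_{j<i}\phi_i(z_j)^2\le b$ for all $i\le N$. Then
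\begin{equation}\label{eq:eluder}
\textstyle\sum_{i\le N}|\phi_i(z_i)|=\Oc\big(\sqrt{dbN}+\min\{d,N\}+N\theta\big).
\end{equation}
Work on $\Ec$, in a window of length $N$ that starts at $s$. For $k>s$, let $\norm\cdot_k$ be the Euclidean norm over the episodes $s<t<k$, with functions evaluated at $z^t_h$. A function bounded by $\zeta$ has norm at most $\sqrt\iota$. The errors $\xi_h^t[f_{h+1},0]$ have norm at most $9\sqrt\iota$.

\smallskip\noindent{\bf Optimism.} The function $Q^{k-1}_h-r^{k-1}_h=P_h^{k-1}V_{Q^{k-1}_{h+1}}$ is uniformly within $\zeta$ of $P^s_hV_{Q^{k-1}_{h+1}}$. So $Q^{k-1}$ passes the fit test. It passes the anchor test with $g=\Tc^s_hQ^{k-1}_{h+1}$, which lies in $\Fc_h$ by completeness. Hence $v(f^k)\ge V^*_{k-1}$. By telescoping, $\sum_{k>s}(V_k^*-v(f^k))\le1$ over the window.

\smallskip\noindent{\bf Residuals.} Let $g^k_h$ certify the anchor test for $f^k$, and put $\phi^k_h=g^k_h-\Tc^s_hf^k_{h+1}$. Since $\Fc$ is a product, $\phi^k_h\in\Phi^s_h$ for every $k$ in the window. The anchor test, the fit test and the forecast bound give
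\[
\norm{\phi^k_h}_k\le(1+10+9)\sqrt\iota,\qquad
\norm{f^k_h-\Tc^k_hf^k_{h+1}-\phi^k_h}_\infty\le2\zeta+\norm{r^k_h-r^{k-1}_h}_\infty .
\]
Applying \eqref{eq:eluder} to $\Phi^s_h$, we obtain, over the window,
\[
\sum_{k>s}\Big[V^*_k-v(f^k)+\sum_h(f^k_h-\Tc^k_hf^k_{h+1})(z^k_h)\Big]
\le\sum_{k>s}\sum_h\norm{r^k_h-r^{k-1}_h}_\infty+\Oc\big(H\sqrt{d\iota N}+HN(\theta+\zeta)\big).
\]
By \eqref{eq:pld}, the expectation of the bracket is the expected regret of episode $k$. The bracket never exceeds $H+1$, so the complement of $\Ec$ contributes $\Oc(H)$ in total. The first episode of each window costs at most $1$.

There are at most $1+K/w$ windows, so $\sum\sqrt{\iota N}\le\sqrt{\iota K}+K\zeta$ by Cauchy--Schwarz. Summing over the windows and multiplying by $H$ proves the bound. If $L=0$, only $s=1$ occurs.

Without the anchor test, optimism needs only Assumptions~\ref{as:real} and~\ref{as:gen}. Take $\phi^k_h=f^k_h-\Tc^{k-1}_hf^k_{h+1}$. It satisfies the same two estimates and belongs to $\bigcup_t\Phi^t_h$, so \eqref{eq:eluder} applies with $D$. \qed

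\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}
Sums over $k$ start at $2$. Everything up to \eqref{eq:est} is a deterministic statement on $\Ec$.

\smallskip\noindent{\bf The true chain.} Let $\dist(k,k')=\sum_h\norm{r^k_h-r^{k'}_h}_\infty+HL|k-k'|$. Backward induction on $h$ gives $\norm{Q^k-Q^{k'}}\le\dist(k,k')$. For $k'\le k$, the definition of $W_k$ shows that the reward part of $\dist(k,k')$ is at most $\sqrt{W_k-W_{k'}}$. Also $HL\le\nu$. Hence
\begin{equation}\label{eq:dist}
|\omega_k-\omega_{k'}|<4^{-j}\quad\Longrightarrow\quad\dist(k,k')\le2\cdot2^{-j}.
\end{equation}
Applying this at level $j-1$ to $\sigma_j(k)$ and $\sigma_{j-1}(k)$ shows that
\[
c^{*k}=(Q^{\sigma_0(k)},\dots,Q^{\sigma_J(k)})
\]
is a chain. Its prefix $c^{*k}_j$ is constant on each level-$j$ block.

Let $s=\sigma_0(k)$. If $L>0$, then $k-s\le1+1/\nu\le2/\nu\le w$, where the last step uses $\iota\ge8$. So Lemma~\ref{lem:forecast} covers every level-0 block, and $P^k_h$ is within $2L/\nu=2\sqrt\nu/H$ of $P^s_h$ in $\ell_1$. When $L=0$ the lemma covers all episodes and the kernels coincide.

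\smallskip\noindent{\bf The ideal loss.} For a chain $c$, define
\[
b_{k,j}(c)=n\sum_h\xi^k_h[f^j_{h+1},f^{j-1}_{h+1}]^2,\qquad b_k=\sum_{j=0}^Jb_{k,j},\qquad q_k=\norm{\hat e^k}_2^2+b_k .
\]
The term $b_{k,j}$ depends only on $c_j$. By Lemma~\ref{lem:forecast}, for every level-0 block $I$ and every chain $c$,
\begin{equation}\label{eq:budget}
\textstyle\lambda\sum_{k\in I}b_{k,j}(c)\le B_j:=\lambda nH\beta\eta_j^2 .
\end{equation}
Note that $B_{j-1}=4B_j$ and $\gamma_jB_j=n^{-2}$. Let
\[
\tL_k(c)=\Lc_k(c)+\lambda b_k(c)=-v(f^J)+\lambda q_k(c).
\]
Define $\tilde\rho_k$, and $\tL_k$ on prefixes, by \eqref{eq:weights} and \eqref{eq:mix} with $\tL$ in place of $\Lc$.

The true residual $e^k_h(c)=(f^J_h-\Tc^k_hf^J_{h+1})(z^k_h)$ satisfies
\[
\textstyle e^k_h(c)=\hat e^k_h(c)+\sum_j\xi^k_h[f^j_{h+1},f^{j-1}_{h+1}]+(P^s_h-P^k_h)V_{f^J_{h+1}}(z^k_h).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:eq}
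\norm{e^k}_2^2\le3q_k+12\nu,\qquad q_k\le3\norm{e^k}_2^2+4b_k+12\nu .
\end{equation}
Finally, \eqref{eq:weights} and \eqref{eq:mix} telescope. For every initial segment $I$ of a level-$j$ block,
\begin{equation}\label{eq:tele}
\sum_{t\in I}\Lc_t(c_{j-1})=-\frac1{\gamma_j}\log\ \operatorname*{avg}_f\ \exp\Big(-\gamma_j\sum_{t\in I}\Lc_t(c_{j-1},f)\Big),
\end{equation}
where the average is uniform over admissible extensions. The same identity holds for $\tL$.

\subsection*{Step I: the real and ideal weights are close}
We claim that, for every initial segment $I$ of a level-$j$ block and every prefix $c_j$,
\[
X_j(I,c_j):=\sum_{t\in I}\Big[\tL_t(c_j)-\Lc_t(c_j)-\lambda\sum_{i<j}b_{t,i}\Big]\in[0,(J-j+1)B_j].
\]
For $j=J$ this is \eqref{eq:budget}. Suppose that it holds for some $j\ge1$. The subtracted terms $b_{t,i}$ do not depend on $f^j$. So comparing the two versions of \eqref{eq:tele} gives
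\[
\sum_{t\in I}\Big[\tL_t(c_{j-1})-\Lc_t(c_{j-1})-\lambda\sum_{i<j}b_{t,i}\Big]\in[0,(J-j+1)B_j].
\]
An initial segment of a level-$(j-1)$ block is a union of at most four such $I$. The corresponding sum over it therefore lies in $[0,(J-j+1)B_{j-1}]$. Adding $\lambda\sum_tb_{t,j-1}\in[0,B_{j-1}]$ proves the claim for $j-1$.

The distribution $\tilde\rho_k(\cdot\mid c_{j-1})$ is obtained from $\rho_k(\cdot\mid c_{j-1})$ by multiplying by $\exp(-\gamma_jX_j)$ and normalizing. Since $\gamma_jX_j\in[0,1/n]$, their ratio lies between $\exp(-1/n)$ and $\exp(1/n)$. Multiplying over the $n$ levels gives $\rho_k/3\le\tilde\rho_k\le3\rho_k$. Thus $\tilde\rho_k$ is feasible in the definition of $p_k$, and $p_k\le9\tilde\rho_k$. Since $q_k\ge0$,
\begin{equation}\label{eq:transfer}
\Eb_{p_k}\big[-v(f^J)+\tfrac\lambda{18}q_k\big]\le\Eb_{\tilde\rho_k}\big[-v(f^J)+\tfrac\lambda2q_k\big].
\end{equation}

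\subsection*{Step II: the ideal learner tracks the true chain}
Apply \eqref{eq:tele} for $\tL$ to the true prefix on a whole level-$j$ block, and keep only the true extension in the average. This costs at most $\iota/\gamma_j$. Summing over the at most $4^j\Gamma$ blocks, and then over $j$, gives
\[
\sum_k\tL_k(\varnothing)\le\sum_k\tL_k(c^{*k})+16\lambda n^4H\beta\iota\Gamma .
\]
Let $a_k=\dist(k,\sigma_J(k))$. By \eqref{eq:dist}, $a_k\le\dist(k,k-1)+2\cdot2^{-J}$, so
\[
\textstyle\sum_ka_k^2\le3\big(W+K(HL)^2+4\big)\le12\Gamma .
\]
We have $V^*_k-v(Q^{\sigma_J(k)})\le a_k\le\lambda a_k^2+1/\lambda$. The Bellman equation of episode $\sigma_J(k)$ gives $\norm{e^k(c^{*k})}_2\le\norm{e^k(c^{*k})}_1\le a_k$. Using \eqref{eq:budget} on each level-$j$ block gives $\sum_kb_k(c^{*k})\le16n^2H\beta\Gamma$. Together with the second inequality in \eqref{eq:eq}, these bounds yield
\begin{equation}\label{eq:track}
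\textstyle\sum_k\big[V^*_k+\tL_k(\varnothing)\big]\le K/\lambda+\Oc(\lambda n^4H\iota^2\Gamma).
\end{equation}

\subsection*{Step III: from the soft minimum to the average}
Fix $k$ and a prefix $c_{j-1}$, and let $c$ range over the chains that extend it. Since $\sum_{i\ge j}\eta_i\le2\eta_j$, the following hold.
\begin{itemize}
\item The value $v(f^J)$ ranges in an interval of length $4\eta_j$.
\item Each $\hat e^k_h(c)$ ranges in an interval of length $8\eta_j$.
\item A forecast error at level $i$ is constant if $i<j$, and ranges in an interval of length $4\eta_i$ if $i\ge j$.
\end{itemize}
Now $\sqrt{q_k(c)}$ is the Euclidean norm of the vector formed by $\hat e^k(c)$ and $\sqrt n$ times the forecast errors. It therefore ranges in an interval of length at most $\sqrt{64H+22nH}\,\eta_j\le\Lambda_j:=10\sqrt{nH}\,\eta_j$.

Let $\bar v(c_j)$ and $\bar q(c_j)$ be the conditional means of $v(f^J)$ and $q_k$ under $\tilde\rho_k$, given $c_j$. As $f^j$ varies, $\bar v$ and $\sqrt{\bar q}$ stay in the intervals just described. Since $\beta\ge400$,
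\[
4\gamma_j\lambda\Lambda_j^2=\frac{400}{n^2\beta}\le\frac1{n^2},\qquad\frac{\gamma_j(4\eta_j)^2}4\le\frac1{n\lambda}.
\]
The right side of \eqref{eq:mix} is monotone in the losses. So Lemma~\ref{lem:soft}, with $X=-\bar v$ and $Y=\bar q$, gives by downward induction on $j$
\[
\tL_k(c_j)\ge-\bar v(c_j)+\lambda(1-n^{-2})^{J-j}\,\bar q(c_j)-\frac{J-j}{n\lambda}.
\]
Since $n\ge2$, we have $(1-n^{-2})^n\ge\frac12$. Taking $j=-1$ gives
\begin{equation}\label{eq:avg}
\tL_k(\varnothing)\ge\Eb_{\tilde\rho_k}\big[-v(f^J)+\tfrac\lambda2q_k\big]-1/\lambda .
\end{equation}

\subsection*{Step IV: decoupling}
Combine \eqref{eq:transfer}, \eqref{eq:track}, \eqref{eq:avg} and the first inequality in \eqref{eq:eq}. On $\Ec$,
\begin{equation}\label{eq:est}
\sum_k\Eb_{c\sim p_k}\Big[V^*_k-v(f^J)+\frac\lambda{54}\norm{e^k(c)}_2^2\Big]\le\frac{2K}\lambda+\Oc(\lambda n^4H\iota^2\Gamma).
\end{equation}
The left side never exceeds $K(1+\lambda H)$. So \eqref{eq:est} holds in expectation after adding $1+\lambda H$ to the right side.

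Condition on the past and on $(P^k,r^k)$, which fixes $p_k$ and $\Phi^k_h$. Apply Lemma~\ref{lem:dec} with $\mu=\lambda/54$ to the pair consisting of $z^k_h$ and the step-$h$ residual of the last entry of $c^k$. The decoupled term is $\Eb\,\Eb_{c\sim p_k}e^k_h(c)^2$, because there a fresh chain is evaluated on the realized trajectory. Hence
\[
\Eb\,e^k_h(c^k)\le\theta+\frac\lambda{54}\Eb\,\Eb_{c\sim p_k}e^k_h(c)^2+\frac{108dm}\lambda,\qquad m=\lceil\log_2(H\sqrt K)\rceil .
\]
Sum over $h$ and $k$, and use \eqref{eq:pld} and \eqref{eq:est}. Including episode $1$, the expected normalized regret is at most
\[
2+\sqrt K+\Oc\big(\lambda n^4H\iota^2\Gamma+HdmK/\lambda\big)=\widetilde\Oc\big(H\iota\sqrt{dK\Gamma}\big).
\]
Multiplying by $H$ and substituting $\Gamma=1+W+(HL)^{2/3}K$ proves the stated bound.

\subsection*{The case $H=2$}
Here $Q^t_2=r^t_2$ is revealed. In episode $k$, admit an extension $f^j$ only if, in addition, $f^j_2=r_2^{\sigma_j(k)}$. The admissible set of a prefix is constant on each level-$j$ block. It is nonempty: it contains $Q^{\sigma_0(k)}$ when $j=0$, and $(f_1^{j-1},r_2^{\sigma_j(k)})$ when $j\ge1$. The true chain remains admissible.

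All admissible chains now use the same forecasts, so $b_k$ does not depend on the chain. Hence $\tilde\rho_k=\rho_k$, and \eqref{eq:transfer} holds for any learning rates. Replace $\beta$ by $400$ in the definition of $\gamma_j$. Step III is unchanged, and the error term in \eqref{eq:track} becomes $\Oc(\lambda n^4\iota\Gamma)$. Step IV with $\lambda=\sqrt{dK/(\iota\Gamma)}$ gives regret $\widetilde\Oc(\sqrt{d\iota K\Gamma})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
It suffices to prove the two terms of each bound separately. We use at most two steps, and pad with zero rewards and zero function classes.

For the term $\min\{K,\Delta\}$, take two actions, and let $\Fc_1=\Gc_1$ consist of their indicators. Draw the reward independently and uniformly from $\Fc_1$ in each of the first $\min\{K,\lfloor\Delta\rfloor+1\}$ episodes, and then freeze it. Both dimensions are at most $2$, and each of these episodes costs $1/2$ in expectation.

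For the other term we place $B$ independent tasks in one transition kernel. A first code separates the tasks, which keeps each BE dimension small. A second code gives weak hints about the best action of each task.

\subsection{Construction}
Let $C_1$ be the absolute constant in \eqref{eq:dim} below. Set
\[
B=\min\{K,\lfloor D/d\rfloor,1+\lfloor\Delta/2\rfloor\},\qquad N=\lfloor\exp(\ell/2)\rfloor,\qquad d_0=\frac d{C_1\log K},
\]
\[
\epsilon=\min\Big\{\frac1{32},\sqrt{\frac{d_0B\log N}{480K}}\Big\},\qquad\tau=\frac\epsilon{\sqrt{d_0}} .
\]
For $C_0$ large enough, $d_0\ge\ell\ge6\log K$ and $N\ge\max\{2^{16},25K^2\}$. Lemma~\ref{lem:code} provides a code $(S_b)_{b\in[B]}$ with parameter $m=\lceil96+32\log B\rceil$, and a code $(S'_i)_{i\in[N]}$ with parameter $m'=\lceil1800d_0\rceil$. For $i,a\in[N]$, put
\[
y_i(a)=\epsilon\one\{a=i\}+\tau S'_i(a)\in[-2\epsilon,2\epsilon].
\]

The actions are the pairs $(j,a)\in[B]\times[N]$. We call $j$ the \emph{group} of the action. The states at step 2 are $B$ states $t_1,\dots,t_B$ and the points of the cube $\{\pm1\}^q$, where $q=\lceil\log_2(B+1)\rceil$. Let $\chi_1,\dots,\chi_B$ be distinct nonconstant characters of the cube.

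The kernel is indexed by $(i_1,\dots,i_B)\in[N]^B$. At $x_1$, action $(j,a)$ leads to $t_j$ with probability $8\epsilon$, and to the cube point $x$ with probability
\[
2^{-q}\big(1-8\epsilon+2y_{i_j}(a)\chi_j(x)\big).
\]
Task $b$ has the following rewards, which do not depend on the action at step 2:
\[
r_1^{(b)}(j,a)=\tfrac12+4\epsilon S_b(j),\qquad r_2^{(b)}(x)=\tfrac12(1+\chi_b(x)),\qquad r_2^{(b)}(t_j)=\tfrac12(1+S_b(j)).
\]
All functions vanish at states that do not belong to their step, and such states lead to $x_1$. By orthogonality of characters, $P_1r_2^{(b)}=u_{b,i_b}$, where
\[
u_{b,i}(j,a)=\tfrac12+4\epsilon S_b(j)+\one\{j=b\}\,y_i(a).
\]
Take
\[
\Fc_2=\Gc_2=\{r_2^{(b)}\}_b,\qquad\Fc_1=\{r_1^{(b)}+u_{b,i}\}_{b,i},\qquad\Gc_1=\{r_1^{(k)}+u_{b,i}\}_{k,b,i}.
\]
Present the tasks in order, each for at least $\lfloor K/B\rfloor$ episodes. Assumptions~\ref{as:real} and~\ref{as:gen} hold. Moreover, $\log|\Gc|\le\log(B^3N)\le\ell$ and $\Delta_R\le2(B-1)\le\Delta$.

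\subsection{The Dimensions}
Fix a task $k$ and consider an independent sequence for its residuals.

\smallskip\noindent{\bf Residuals at step 2.} The residuals $r_2^{(b)}-r_2^{(k)}$ take values in $\{0,\pm1\}$, so each witness vanishes at all earlier states. Each cube point in the sequence thus lies outside the subgroup generated by the earlier ones, so there are at most $q$ cube points. By Lemma~\ref{lem:code}, fewer than $m$ witnesses vanish on $m$ given states $t_j$, so there are at most $2m$ states of that type.

\smallskip\noindent{\bf Residuals at step 1.} These are indexed by $(b,i,b')$ and equal
\[
4\epsilon\big(2S_b(j)-S_k(j)-S_{b'}(j)\big)+\one\{j=b\}\,y_i(a)-\one\{j=b'\}\,y_{i_{b'}}(a).
\]
Their absolute value is at most $20\epsilon$, so the scale of the sequence satisfies $\alpha<20\epsilon$.

We first bound the number of points in one group $j$. On that group, each residual has the form $\varphi$ or $\varphi+y_i$, where $\varphi$ is one of ten functions: one of five constants, with or without $-y_{i_j}$. By \eqref{eq:distinct}, each $\varphi$ alone is the witness of at most one point. Suppose that $2m'$ points have witnesses of the form $\varphi+y_i$ with the same $\varphi$, and let $Z$ be the first $m'$ of them. The last $m'$ witnesses have distinct indices $i$, and Euclidean norm at most $20\epsilon$ on $Z$. Any two of these indices satisfy
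\[
\tau\norm{S'_i-S'_{i'}}_Z\le40\epsilon+\sqrt2\,\epsilon\le42\epsilon .
\]
So $S'_i$ and $S'_{i'}$ differ in at most $441d_0\le m'/4$ coordinates of $Z$, which contradicts Lemma~\ref{lem:code}. Each group therefore contains at most $20m'$ points.

If the sequence visits at most $m$ groups, its length is at most $20mm'$. Otherwise let $R$ be the first $m$ groups visited. Let $R'$ be the set of $b$ for which $S_b$ and $S_k$ differ in at most $m/4$ coordinates of $R$, so that $|R'|<m$. A residual has absolute value at least $8\epsilon-4\epsilon=4\epsilon$ on every group $j$ where $S_b(j),S_{b'}(j),S_k(j)$ are not all equal. A witness can thus have at most $24\le m/4$ earlier points in such groups. Hence every point outside the groups of $R$ has a witness with $b,b'\in R'$.

Outside the groups of $R'$, such a witness depends only on $(b,b')$. By \eqref{eq:distinct}, at most $m^2$ points therefore lie outside the groups of $R\cup R'$. Altogether, the BE dimension of each episode is at most
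\begin{equation}\label{eq:dim}
\max\{q+2m,\ 40mm'+m^2\}\le C_1d_0\log K=d ,
\end{equation}
where $C_1$ is absolute because $B\le K$ and $d_0\ge6\log K$. Only $B$ MDPs occur, so the DBE dimension is at most $Bd\le D$.

\subsection{The Regret}
Draw $i_1,\dots,i_B$ independently and uniformly. Since $S_b(b)=S'_i(i)=1$, the action $(b,i_b)$ is optimal in task $b$, and every other action loses at least $\epsilon$. Let $T=\lceil4K/B\rceil$, so that $T\le5K/B\le\sqrt N$.

Fix $b$, and condition on the other indices and on the internal randomness of the agent. Let $\Pb_i$ be the law of the interaction when $i_b=i$. Let $\Pb_0$ be its law when $y_{i_b}$ is replaced by $0$ in group $b$. Let $E_i$ be the event that $(b,i)$ is among the first $T$ actions played in group $b$. Then $\frac1N\sum_i\Pb_0(E_i)\le T/N$.

Stop the interaction when the agent chooses $(b,i)$ or makes its $T$-th choice in group $b$, before the resulting transition, or else at the end of episode $K$. The stopped history determines $E_i$. At most $T$ of its transitions have different laws under $\Pb_i$ and $\Pb_0$. Each of them has KL divergence at most its $\chi^2$-divergence, which is $4\tau^2/(1-8\epsilon)\le6\tau^2$. Use the chain rule, data processing and convexity of the KL divergence, together with $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. This gives
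\[
\frac1N\sum_i\Pb_i(E_i)\le\frac{6T\tau^2+\log2}{\log(N/T)}\le\frac{\frac1{16}\log N+\frac1{16}\log N}{\frac12\log N}=\frac14 .
\]

At most $K/T\le B/4$ groups are played more than $T$ times. In expectation, therefore, at least $B/2$ tasks never have their optimal action played. The expected regret is at least
\[
\frac B2\Big\lfloor\frac KB\Big\rfloor\epsilon\ge\frac{\epsilon K}4=\Omega\Big(\min\big\{K,\sqrt{dB\ell K/\log K}\big\}\Big).
\]
If $B=K$, this is $\Omega(K)$. Otherwise $dB\ge\frac13\min\{D,d(1+\Delta)\}$. This proves the bound on $\mathfrak R_{\rm gen}$. The same construction with $B=1$ has $\Gc=\Fc$, and proves the bound on $\mathfrak R_{\rm comp}$. \qed

\end{document}
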